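# A SHORT PROOF OF GLOBAL AND QUADRATIC CONVERGENCE OF THE PRIMAL-DUAL LAGRANGIAN TRANSFORMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Polyak's main theorem on the primal-dual Lagrangian transformation (PDLT) method concerns convex problems with Lipschitz Hessians that satisfy the standard second order optimality conditions. It asserts global convergence with an asymptotic quadratic rate.

We give a short self-contained proof for the whole class $\Psi$ of transformations, any starting point and any initial penalty parameter. The acceptance test of the method forces every accepted step to be short, and Taylor's formula shows that a short step leaves a quadratically small residual.

As originally printed, the method may never finish its first iteration. The theorem is therefore proved for the method with four corrections, which we list and discuss.

**Keywords.** Lagrangian transformation, primal-dual LT method, merit function, error bound, quadratic convergence.

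## 1. Introduction

The PDLT method of Polyak [9] has two kinds of steps. It first tries a Newton step for the primal-dual system. If this does not reduce a merit function $\nu$ enough, it minimizes the Lagrangian transformation (LT) approximately and updates the multipliers, raising the penalty parameter $k$ when necessary.

Theorem 6.1 of [9] states that the resulting sequence converges globally with an asymptotic quadratic rate. Related results for nonlinear rescaling are the 1.5-Q-superlinear rate of [3] and the quadratic rate of [10].

The argument in [9] reaches a neighborhood of the solution through contraction theorems for the exact and inexact multiplier maps, whose proofs are referred to [7] and [8]. It then discards the passive constraints. Finally, it uses matrix perturbation bounds to compare the PDLT direction with Newton's direction for the Lagrange system of the active constraints.

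Our proof needs none of these stages. It rests on three observations.

First, one convexity lemma shows that approximate saddle points are close to the solution. The lemma gives both the finiteness of each iteration and global convergence.

Second, $\nu$ is locally equivalent to the distance to the solution. An accepted step decreases $\nu$, so it has length $O(\nu)$, however it was computed.

Third, since $k^{-1}\le\nu$, a step of either kind with length $O(\nu)$ leaves a residual $O(\nu^2)$. This is the quadratic rate.

The tools are known. The equivalence of $\nu$ and the distance is from [3], and we reprove it. The function $G$ of Section 4 is a saddle point version of Nesterov's restricted merit function [6]. Deriving a rate from an error bound, a short step and a small residual is the scheme of Fischer [2]. See also [4], [12] for stabilized SQP, [1] for augmented Lagrangians, and [5] for a hybrid of the two governed by a residual test. Our contribution is the proof for the PDLT method assembled from these ideas.

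The theorem cannot be proved for the literal text of the algorithm in [9], which can loop forever on the problem $\min\{x\mid x\ge0\}$. We correct the algorithm, but add no assumption on the problem or on the transformation.

Sections 2 and 3 contain the assumptions, the method and the corrections. The proof occupies Sections 4–6. Section 7, which the proof does not use, examines the corrections.

## 2. The problem and basic assumptions

Let $f$ be convex and $c_1,\dots,c_q$ concave, all twice continuously differentiable on $\mathbb R^n$. The problem is

$$\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,q\}. \tag{P}$$

As in [9], its optimal set is assumed nonempty and bounded. Put $c=(c_1,\dots,c_q)$, $L(x,\lambda)=f(x)-(\lambda,c(x))$ and $Y=\mathbb R^n\times\mathbb R^q_+$. The norm $\|\cdot\|$ is the maximum norm.

Let $y^*=(x^*,\lambda^*)$ be a Karush-Kuhn-Tucker (KKT) pair with active set $I^*=\{1,\dots,r\}$. We assume throughout the standard second order optimality conditions:

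$$\nabla c_1(x^*),\dots,\nabla c_r(x^*)\ \text{are linearly independent},\qquad \lambda_i^*>0,\ i\in I^*, \tag{2.1}$$

$$(\nabla^2_{xx}L(y^*)u,u)>0\quad\text{for all }u\ne0\text{ with }(\nabla c_i(x^*),u)=0,\ i\in I^*. \tag{2.2}$$

We also assume that

$$\nabla^2f,\ \nabla^2c_1,\dots,\nabla^2c_q\ \text{are Lipschitz continuous near }x^*. \tag{2.3}$$

For $y=(x,\lambda)\in Y$ the merit function is

$$\nu(y)=\max\Big\{\|\nabla_xL(y)\|,\ -\min_i c_i(x),\ \sum_i\lambda_i|c_i(x)|\Big\}.$$

Its zeros are the KKT pairs. The term $-\min_i\lambda_i$ of [9], read as a fourth entry of the maximum, has no effect on $Y$.

## 3. Lagrangian transformation and the PDLT method

Every $\psi$ in the class $\Psi$ of [9] is twice continuously differentiable on $\mathbb R$ and has the following properties, with positive constants $a,m,M$:

$1^0$. $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$;

$2^0$. $t\psi'(t)\le a$ and $t^2|\psi''(t)|\le a$ for $t\ge0$;

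$3^0$. $-m^{-1}\le\psi''<0$;

$4^0$. $\psi''(t)\le-M^{-1}$ for $t\le0$.

In [9] the bounds $2^0$ are stated for $t\ge1$; enlarging $a$ extends them to $[0,1]$. We use no other property of $\Psi$. Note that $\psi'$ maps $\mathbb R$ onto $(0,\infty)$ and has a continuously differentiable inverse.

For $\lambda>0$ and $k>0$ put

$$t_i(x)=k\lambda_i^{-1}c_i(x),\qquad \bar\lambda_i(x)=\lambda_i\psi'(t_i(x))>0.$$

With the scaling parameters $k_i=k\lambda_i^{-2}$ of [9], the LT and its gradient are

$$\mathcal L(x)=\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_i\lambda_i^2\psi(t_i(x)),\qquad \nabla\mathcal L(x)=\nabla_xL(x,\bar\lambda(x)). \tag{3.1}$$

The function $\mathcal L$ is convex in $x$.

Let $I_+(y)=\{i:\lambda_i>\nu(y)\}$, and let $I_0(y)$ be its complement. The primal-dual direction $\Delta y=(\Delta x,\Delta\lambda)$ solves system (6.9) of [9]:

$$(\nabla^2_{xx}L(y)+k^{-1}I)\Delta x-\sum_i\Delta\lambda_i\nabla c_i(x)=-\nabla_xL(y), \tag{3.2}$$

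$$(\nabla c_i(x),\Delta x)+(k|\psi''(0)|)^{-1}\Delta\lambda_i=-c_i(x),\quad i\in I_+(y), \tag{3.3}$$

$$-k\psi''(t_i(x))(\nabla c_i(x),\Delta x)+\Delta\lambda_i=\bar\lambda_i(x)-\lambda_i,\quad i\in I_0(y). \tag{3.4}$$

Eliminating $\Delta\lambda$ leaves a system with the matrix

$$P=\nabla^2_{xx}L(y)+k^{-1}I+k\sum_i\omega_i\nabla c_i(x)\nabla c_i(x)^T\succeq k^{-1}I,$$

where $\omega_i=|\psi''(0)|$ on $I_+(y)$ and $\omega_i=|\psi''(t_i(x))|$ on $I_0(y)$. Hence $\Delta y$ exists and is unique. By $3^0$ we have $0<\omega_i\le m^{-1}$.

We keep the step numbers of [9] and set the stopping accuracy to zero.

**Step 1:** Choose $x\in\mathbb R^n$, $\lambda>0$, $k>0$, $\alpha>1$, $0<\eta<0.5$, $\sigma>0$, $0<\theta<0.25$ and $1\le R<\infty$. Set $s:=0$.

**Step 2:** Put $y^s:=(x,\lambda)$, $\nu_s:=\nu(y^s)$ and $\beta_s:=\min\{\nu_s^{2-\theta},1-\theta\}$. Stop if $\nu_s=0$. If $s\ge1$, set $k:=\max\{k,\nu_s^{-1}\}$.

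**Step 3:** Solve (3.2)–(3.4) and put $\hat y=(\hat x,\hat\lambda):=y^s+\Delta y$. For each $i\in I_0(y^s)$ with $\hat\lambda_i\le0$, reset $\hat\lambda_i:=\bar\lambda_i(x)$.

**Step 4:** If $\hat\lambda>0$ and $\nu(\hat y)\le\beta_s$, set $(x,\lambda):=\hat y$, $s:=s+1$ and go to Step 2.

**Step 5:** At the current $x,\lambda,k$ put $d:=-P^{-1}\nabla\mathcal L(x)$. Take the first $h\in\{1,\frac12,\frac14,\dots\}$ with $\mathcal L(x+hd)-\mathcal L(x)\le\eta h(\nabla\mathcal L(x),d)$.

**Step 6:** Set $x:=x+hd$ and then $\hat\lambda:=\bar\lambda(x)$.

**Step 7:** Go to Step 9 if

$$\|\nabla\mathcal L(x)\|\le\sigma k^{-1}\min\big\{R,\ \max\{\|\hat\lambda-\lambda\|,\ \nu_s/R\}\big\}.$$

**Step 8:** Go to Step 5.

**Step 9:** If $\nu(x,\hat\lambda)\le\beta_s$, set $\lambda:=\hat\lambda$, $s:=s+1$ and go to Step 2.

**Step 10:** Set $k:=\alpha k$ and go to Step 5.

The passage from $y^s$ to $y^{s+1}$ is called iteration $s$. The corrections to the text of [9] are the following.

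(i) The multipliers accepted in Step 4 become the current ones, and the relation $k_i=k\lambda_i^{-2}$ is always maintained. The proof in [9] uses both conventions, though the printed steps omit them. Steps 3 and 4 keep the multipliers positive, as the definition of $\mathcal L$ requires.

(ii) In [9] the line search direction is described both as $\Delta x$ and, in (6.10), as $-P^{-1}\nabla\mathcal L$. These vectors differ, and the first can point uphill. We use the second.

(iii) The printed Step 7 is the case $R=\infty$, in which the test may never be met. Here $R$ is finite but arbitrarily large.

(iv) Step 9 uses the same threshold as Step 4. The printed threshold $\nu_s^{2-\theta}$ demands no decrease when $\nu_s\ge1$. This change affects only iteration $0$.

## 4. Merit function and distance to the solution

Let $F(y)=(\nabla_xL(y),c_1(x),\dots,c_r(x),\lambda_{r+1},\dots,\lambda_q)$, so that $F(y^*)=0$.

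**Lemma 4.1.** *The Jacobian $F'(y^*)$ is nonsingular. For $y\in Y$ near $y^*$, the quantities $\|y-y^*\|$, $\|F(y)\|$ and $\nu(y)$ are bounded by constant multiples of one another.*

*Proof.* Let $F'(y^*)(u,w)=0$. Then $w_i=0$ for $i>r$, $(\nabla c_i(x^*),u)=0$ for $i\le r$, and $\nabla^2_{xx}L(y^*)u=\sum_{i\le r}w_i\nabla c_i(x^*)$. Multiplying the last equation by $u$ gives $u=0$ by (2.2), and then $w=0$ by (2.1). Hence $F'(y^*)$ is nonsingular and $\|y-y^*\|=O(\|F(y)\|)$.

Near $y^*$ the numbers $\lambda_i$, $i\le r$, and $c_i(x)$, $i>r$, are bounded away from zero. So $\lambda_i|c_i(x)|\le\nu(y)$ gives $\|F(y)\|=O(\nu(y))$. Finally, $\nu(y)=O(\|y-y^*\|)$ because $\nu$ is locally Lipschitz and $\nu(y^*)=0$. □

**Lemma 4.2.** *Let $y^j=(x^j,\lambda^j)$ be any sequence in $Y$, and let $\varepsilon_j\to0$. Suppose that*

$$\|\nabla_xL(y^j)\|\le\varepsilon_j,\qquad(\lambda^j-\mu,c(x^j))\le\varepsilon_j\quad\text{for all }\mu\ge0\text{ with }\|\mu-\lambda^*\|\le1.$$

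*Then $y^j\to y^*$. In particular, $\nu(y^j)\to0$ implies $y^j\to y^*$.*

*Proof.* Consider

$$G(y)=\max\{L(x,\mu)-L(z,\lambda)\mid(z,\mu)\in Y,\ \|(z,\mu)-y^*\|\le1\}.$$

This function is finite and convex on $\mathbb R^{n+q}$, hence continuous. Also $G(y^*)=0$, since $y^*$ is a saddle point of $L$.

Suppose that $y\in Y$, $\|y-y^*\|<1$ and $G(y)\le0$. Taking $\mu=\lambda$ shows that $x$ is a local minimizer of $L(\cdot,\lambda)$. Taking $z=x$ shows that $\lambda$ is a local maximizer of $L(x,\cdot)$ on $\mathbb R^q_+$. Thus $y$ is a KKT pair.

By Lemma 4.1, $y^*$ is an isolated KKT pair. So for each small $\delta>0$ the function $G$ has a positive minimum, say $\gamma\delta$, on the compact set $\{y\in Y:\|y-y^*\|=\delta\}$. By convexity,

$$G(y)\ge\gamma\|y-y^*\|\quad\text{for }y\in Y,\ \|y-y^*\|\ge\delta. \tag{4.1}$$

On the other hand, convexity of $L(\cdot,\lambda)$ gives

$$L(x,\mu)-L(z,\lambda)\le(\lambda-\mu,c(x))+(\nabla_xL(y),x-z). \tag{4.2}$$

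Hence $G(y^j)\le\varepsilon_j+n\varepsilon_j(1+\|y^j-y^*\|)$. Together with (4.1), this forces $\|y^j-y^*\|<\delta$ for all large $j$.

The last assertion follows from $(\lambda-\mu,c(x))\le(1+\sum_i\mu_i)\nu(y)$. □

## 5. Global convergence of the PDLT method

**Lemma 5.1.** *Every iteration is finite. Either the method stops at $y^*$, or $\nu_s\to0$ and $y^s\to y^*$.*

*Proof.* During iteration $s$ the vector $\lambda$ and the positive numbers $\nu_s,\beta_s$ are fixed.

1) *For fixed $k$ the level sets of $\mathcal L$ are bounded.* A finite convex function with an unbounded level set has a direction along which it is nonincreasing from every point [11, §8]. So suppose that $\mathcal L$ is nonincreasing on a ray from $x^*$.

For any $\mu>0$, bounding $\psi$ by its tangents of slopes $\mu_i/\lambda_i$ gives $L(\cdot,\mu)\le\mathcal L+\text{const}$. The convex function $L(\cdot,\mu)$ is then bounded above on the ray, hence nonincreasing on it. Thus $L(z,\mu)\le L(x^*,\mu)\le f(x^*)$ for all $z$ on the ray and all $\mu>0$. Letting $\mu_i\to\infty$ shows that $z$ is feasible, and letting $\mu\to0$ shows that it is optimal. This contradicts the boundedness of the optimal set.

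2) *For fixed $k$ the loop of Steps 5–8 ends.* This is the usual Armijo argument. The iterates stay in a compact level set, on which $P$ and $d$ are bounded. So for some $K$ we have $k^{-1}I\preceq P\preceq KI$, and $\nabla^2\mathcal L\preceq KI$ on all segments $[x,x+d]$. With $g=\nabla\mathcal L(x)$,

$$-(g,d)\ge k^{-1}\|d\|_2^2,\qquad -(g,d)\ge K^{-1}\|g\|_2^2.$$

By Taylor's formula and the first inequality, every $h\le(Kk)^{-1}$ passes the test in Step 5. By the second, each step lowers $\mathcal L$ by at least $\eta\|g\|_2^2/(2K^2k)$. An infinite loop would therefore have $g\to0$, whereas the tolerance in Step 7 is bounded away from zero.

3) *Step 10 occurs finitely often.* Otherwise $k\to\infty$. By (3.1) and Step 7, the pairs tested in Step 9 satisfy $\|\nabla_xL(x,\hat\lambda)\|\le\sigma R/k$.

Let $\mu\ge0$. If $c_i(x)\ge0$, then $2^0$ gives

$$(\hat\lambda_i-\mu_i)c_i(x)\le k^{-1}\lambda_i^2\,t_i(x)\psi'(t_i(x))\le a\lambda_i^2/k. \tag{5.1}$$

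If $c_i(x)<0$, then $4^0$ gives $\hat\lambda_i\ge k|c_i(x)|/M$, and so

$$(\hat\lambda_i-\mu_i)c_i(x)\le\mu_i|c_i(x)|-kc_i(x)^2/M\le M\mu_i^2/(4k). \tag{5.2}$$

By Lemma 4.2 the tested pairs tend to $y^*$. Their merit values tend to zero, so one of them passes Step 9, a contradiction.

4) *Convergence.* If the method stops, Lemma 4.2 applied to a constant sequence shows that it stops at $y^*$. Otherwise $\nu_1\le1-\theta$ and $\nu_{s+1}\le\nu_s^{2-\theta}$. Hence $\nu_s\to0$, and Lemma 4.2 gives $y^s\to y^*$. □

## 6. Rate of convergence of the PDLT method

Let the sequence $\{y^s\}$ be infinite and let $s$ be large. Write $y=(x,\lambda)=y^s$ and $\nu=\nu_s$. Throughout iteration $s$ we have $k^{-1}\le\nu$. The constants in $O(\cdot)$ below do not depend on $s$ or $k$.

For $i>r$ we have $\lambda_i=O(\nu)$ by Lemma 4.1, and $c_i$ is bounded below by a positive number near $x^*$. So for $z$ near $x^*$, property $2^0$ gives

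$$\bar\lambda_i(z)\le\frac{a\lambda_i^2}{kc_i(z)}=O(\nu^3),\qquad k|\psi''(t_i(z))|\le\frac{a\lambda_i^2}{kc_i(z)^2}=O(\nu^3),\qquad i>r. \tag{6.1}$$

A *candidate* $\hat y=(\hat x,\hat\lambda)$ is either the result of Step 3 (the Newton candidate) or a pair that has passed Step 7 (an LT candidate).

**Lemma 6.1.** *Suppose that along some subsequence of iterations we are given candidates with $\hat y-y=O(\nu)$. Then, for large $s$ in this subsequence,*

$$\hat\lambda>0,\qquad\nu(\hat y)=O(\nu^2),\qquad\hat\lambda_i=O(\nu^3),\ i>r.$$

*Proof.* We have $\hat y\to y^*$. By Lemma 4.1, the bound on $\nu(\hat y)$ will follow from $\hat\lambda>0$ and $F(\hat y)=O(\nu^2)$.

*LT candidates.* Here $\hat\lambda=\bar\lambda(\hat x)>0$. Step 7 gives $\nabla_xL(\hat y)=O(\nu/k)=O(\nu^2)$. For $i>r$, (6.1) gives $\hat\lambda_i=O(\nu^3)$. For $i\le r$ we have $\hat\lambda_i/\lambda_i=1+O(\nu)$. Since $(\psi')^{-1}(1)=0$,

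$$c_i(\hat x)=k^{-1}\lambda_i(\psi')^{-1}(\hat\lambda_i/\lambda_i)=O(\nu^2).$$

*Newton candidates.* The vector $\Delta x$ and the numbers $\Delta\lambda_i$, $i\in I_+(y)$, are components of $\hat y-y$, so they are $O(\nu)$. By Taylor's formula and (3.3),

$$c_i(\hat x)=-(k|\psi''(0)|)^{-1}\Delta\lambda_i+O(\nu^2)=O(\nu^2),\quad i\in I_+(y).$$

Thus every index in $I_+(y)$ is active. Conversely, every active index is in $I_+(y)$, because $\lambda_i\to\lambda_i^*>0$ and $\nu\to0$. So $I_+(y)=I^*$. It follows that $\hat\lambda>0$: for $i\le r$ by convergence, and for $i>r$ by the reset in Step 3.

For $i>r$, (3.4) and (6.1) show that both $\lambda_i+\Delta\lambda_i$ and $\bar\lambda_i(x)$ are $O(\nu^3)$. With or without the reset, therefore, $\hat\lambda_i=O(\nu^3)$ and $\hat y=y+\Delta y+O(\nu^3)$. Taylor's formula, (2.3) and (3.2) now give

$$\nabla_xL(\hat y)=-k^{-1}\Delta x+O(\nu^2)=O(\nu^2).\qquad\square$$

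**Theorem 6.1.** *Let the convex problem (P) of Section 2 satisfy (2.1)–(2.3), and let $\psi\in\Psi$. For any choice in Step 1, every iteration of the PDLT method of Section 3 is finite. Either the method stops at $y^*$, or $y^s\to y^*$ and there is $C>0$ such that*

$$\|y^{s+1}-y^*\|\le C\|y^s-y^*\|^2\quad\text{for all large }s.$$

*Proof.* By Lemma 5.1, only the rate remains to be shown. Since $\nu_{s+1}\le\nu_s$, Lemma 4.1 gives

$$\|y^{s+1}-y^s\|\le\|y^{s+1}-y^*\|+\|y^s-y^*\|=O(\nu_s).$$

So Lemma 6.1 applies to the accepted candidates $y^{s+1}$ and yields $\nu_{s+1}=O(\nu_s^2)$. Lemma 4.1 turns this into the stated bound. □

This completes the proof of the main theorem. The same lemma also explains the final Newton phase described in [9].

**Corollary 6.1.** *Suppose that the sequence in Theorem 6.1 is infinite. For every large $s$, either Step 4 accepts the Newton candidate, so that iteration $s$ costs one linear system, or the preceding iteration was cubic: $\nu_s=O(\nu_{s-1}^3)$. If the passive constraints are scaled so that $c_i(x^*)>1$, the first alternative holds for all large $s$.*

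*Proof.* Along the iterations with $I_+(y^s)=I^*$, the matrix of (3.2)–(3.4) tends to the nonsingular matrix $F'(y^*)$, by (6.1) and $k^{-1}\le\nu_s$. The right-hand side is $O(\nu_s)$. Hence $\Delta y$ and $\hat y-y^s$ are $O(\nu_s)$. Lemma 6.1 gives $\hat\lambda>0$ and $\nu(\hat y)=O(\nu_s^2)$, so Step 4 accepts for large $s$.

If $s$ is large and $I_+(y^s)\ne I^*$, then $\nu_s<\lambda_i^s$ for some $i>r$. By Lemma 6.1, $\lambda_i^s=O(\nu_{s-1}^3)$. Moreover, $\lambda_i^sc_i(x^s)\le\nu_s$ forces $c_i(x^s)<1$, which is impossible for large $s$ if $c_i(x^*)>1$. □

## 7. The original form of the PDLT method

In the examples $n=q=1$, and initially $\lambda=k=1$. We take $\psi(t)=t-t^2/2$ for $t\le0$ and $\psi(t)=\ln(1+t)$ for $t\ge0$. This function belongs to $\Psi$, and each problem satisfies the assumptions of [9].

**Example 7.1** (Step 7 must be changed). Let $f(x)=c(x)=x$, $x^0=-0.1$ and $\sigma=0.5$. Then $\nu_0=0.1$. The Newton candidate $(-0.05,1.05)$ has merit $0.0525>0.1^{1.75}$ and is rejected.

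For $x<0$ we have $\mathcal L(x)=x^2/2$ and $\hat\lambda-\lambda=-x$. At each iterate both directions in (ii) equal $-x/2$, and $h=1$ is accepted. The printed Step 7 reads $|x|\le0.5|x|$ and never holds. The method halves $x$ forever, so even its inner iterates converge only linearly.

**Example 7.2** (the line search cannot use $\Delta x$). Let $f(x)=0.9x$, $c(x)=x$ and $x^0=0.11$. Then $\nu_0=0.11$ and $\Delta x=-0.005$. The Newton candidate $(0.105,0.895)$ has merit above $0.09$ and is rejected. Since $\mathcal L'(x^0)=0.9-1/1.11<0$, the direction $\Delta x$ points uphill, and no positive steplength passes the Armijo test.

**Example 7.3** (the second alternative in Corollary 6.1 occurs). Let $f(x)=x^2/2$, $c(x)=0.5-x^2$ and $x^0=0$. Then $x$ stays at $0$ and $\nu=\lambda/2<\lambda$, so the passive constraint always belongs to $I_+$. The Newton multiplier $\lambda-k/2$ tends to $-\infty$, and all late Newton candidates are rejected.

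We do not claim that correction (iv) or the upper bound $R$ in Step 7 is necessary. They replace two things that the argument in [9] relies on: a sufficiently large $k$ and bounded iterates.

Indeed, part 3) of the proof of Lemma 5.1 shows that, for $\lambda=\lambda^0$ and all large $k$, every pair passing Step 7 has merit at most $1-\theta$. So (iv) has no effect when the initial $k$ is large. The next proposition says when the printed Step 7 can be kept.

**Proposition 7.1.** *Let $R=\infty$ in the method of Section 3. Iteration $s$ is finite if $\lambda^s\ne\lambda^*$ and one of the following holds:*

*a) the vectors $\hat\lambda$ computed during the iteration are bounded;*

*b) $\psi$ is quadratic on a half-line $(-\infty,\tau]$, as are all five transformations (3.16) of [9].*

*If all iterations are finite, the other conclusions of Theorem 6.1 hold.*

*Proof.* Finiteness of $R$ was used only in parts 2) and 3) of the proof of Lemma 5.1.

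If the loop in part 2) is infinite, then $\nabla\mathcal L\to0$, and the failure of Step 7 gives $\hat\lambda\to\lambda$. A limit point $z$ of the iterates has $c(z)=0$ and $\nabla_xL(z,\lambda)=0$. So $(z,\lambda)$ is a KKT pair and $\lambda=\lambda^*$, which is excluded.

Under a), Step 7 gives $\nabla\mathcal L=O(1/k)$, and part 3) is unchanged.

Under b), suppose that Step 9 rejects infinitely many successive pairs $(x_j,\hat\lambda_j)$, with penalty parameters $k_{j+1}=\alpha k_j$. Put $u_j=1+\|x_j-x^*\|$ and $v_j=\|\min\{c(x_j),0\}\|_2$. By $3^0$ and Step 7, $\nabla_xL(x_j,\hat\lambda_j)=O(v_j+k_j^{-1})$. The rejected pairs stay away from $y^*$, so (4.1), (4.2), (5.1) and the first inequality in (5.2) give

$$u_j+k_jv_j^2=O\big((v_j+k_j^{-1})u_j\big).$$

Hence, for large $j$, $v_j$ is bounded away from zero and $k_jv_j=O(u_j)$. In particular, $k_j=O(u_j)$ and $v_j=o(u_j)$. Since $G(x_j,\lambda^*)\le f(x_j)-f(x^*)+O(v_j)$, (4.1) gives $f(x_j)\ge\gamma u_j/2$ for large $j$.

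For some $\kappa>0$ we have $\psi(t)=-\kappa t^2+O(|t|)$ on $t\le0$. Also $\psi(t)=o(t)$ as $t\to\infty$, and $\max\{c_i(x_j),0\}=O(u_j)$ by concavity. Therefore

$$\mathcal L(x_j,\lambda,k)=f(x_j)+\kappa kv_j^2+o(u_j),\qquad k\in\{k_j,k_{j+1}\}.$$

So $\ell_j=\mathcal L(x_j,\lambda,k_j)/k_j$ is eventually positive. But Steps 5 and 6 do not increase $\mathcal L$, whence

$$\ell_{j+1}\le\frac{\mathcal L(x_j,\lambda,k_{j+1})}{k_{j+1}}=\ell_j-\frac{(1-\alpha^{-1})f(x_j)+o(u_j)}{k_j}.$$

The last fraction is eventually bounded below by a positive constant. Thus $\ell_j\to-\infty$, a contradiction. □

## 8. Concluding remarks

The acceptance test asks only for the order $2-\theta$, yet the accepted points converge with order $2$. In the proof of the rate, the test serves only to make the step short. The exponent $2$ comes from the equations that define the step and from the rule $k\ge\nu^{-1}$.

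For this reason the proof never has to decide which kind of step is taken. Example 7.3 shows that this matters, since the method need not end in a pure Newton phase.

Two questions remain. First, we have not bounded the number of line searches in an iteration that rejects the Newton candidate. Second, we do not know whether conditions a) and b) can be removed from Proposition 7.1.
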